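# Hölder Regularity of Transport Maps for PDE-Induced Measures on Arbitrary Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang, Xin and Zhang proved that the optimal map from a uniform measure to a normalized solution of an elliptic or parabolic equation on a smooth convex domain is Hölder continuous. Their proof shows that the target is doubling, and their exponent is unspecified and depends on the data. We prove Hölder continuity, with an explicit exponent, for Dirichlet problems on every bounded convex domain in $\mathbb R^d$. The leading coefficients are Lipschitz, and near the boundary the forcing is either zero or positive and Lipschitz. For positive forcing every exponent below $1/(d+2)$ is admissible, whatever the domains and coefficients. These targets need not be doubling, even on a cube, so the proof rests on a new regularity criterion for non-doubling densities. The criterion also gives every exponent below $1/(d+1)$ in all the previously treated settings. An example shows that, on a domain with edges, a Lipschitz forcing that is merely nonnegative can produce a discontinuous map.

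## 1. Introduction

One-step generative models such as DeepParticle [WXZ] represent the solution of a PDE as the pushforward of a simple measure under a neural network. Uniform approximation by networks requires a modulus of continuity for the map being learned, and the Hölder exponent determines how the network size grows with the accuracy.

Lin, Wang, Xin and Zhang [LWXZ, Theorem 3.1] obtained such a modulus for elliptic and parabolic problems on convex $C^{2,\alpha}$ domains and for diffusions on the torus. For zero boundary data they use Hopf's lemma to compare the solution with the distance to the boundary. The target is then doubling on ellipsoids, and a theorem of Jhaveri and Savin [JS] applies. The exponent depends on the doubling constant, and Dirichlet problems on boxes, simplices and cylinders are not covered.

The global theory of optimal transport does not fill this gap. For positive densities it goes back to Caffarelli [C1, C2] and Urbas [U]. Collins and Tong [CT] obtained every exponent below one for positive Dini continuous densities on arbitrary convex domains. They also studied homogeneous densities on cones, and the role of tangent cones is pursued in [CFT]. For powers of the distance function, [JS] gives sharp results on uniformly convex planar domains. All these results concern doubling measures. Doubling sometimes survives on nonsmooth domains: the Dirichlet solution of $-\Delta u=1$ has a concave square root [K]. With variable coefficients, however, the order of vanishing of the solution can change along an edge, and doubling fails (Example 5.1).

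This paper proves Hölder regularity in that setting. We replace doubling by the inequality
$$
(y-z)\cdot\nabla\log\rho(y)\le k+A|y-z|\bigl(1+|\log\delta(y)|\bigr)\qquad(y,z\in Y),\tag{1.1}
$$
where $\rho$ is the target density on $Y$ and $\delta(y)=\operatorname{dist}(y,\partial Y)$. We show that (1.1) gives every Hölder exponent below $1/(d+k)$. We then show that a solution with $u\ge\kappa\delta^\gamma$ satisfies (1.1) for every $k>\gamma$.

Several ingredients have earlier sources. For $A=0$, (1.1) is the sub-homogeneity condition of [CT], imposed at every center. The differential identities and boundary signs in Lemma 4.1 also underlie the monotonicity formula of [CT]. Here they enter a pointwise maximum principle. The iteration of an almost-positivity property across scales is modeled on De Silva and Savin [DS]. The parabolic argument is a barrier form of the intrinsic ultracontractivity of Davies and Simon [DaS], and Example 5.3 is in the spirit of Pogorelov's singular solutions [P].

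Section 2 fixes the setting, Section 3 states the results, and Section 4 proves them. Section 5 contains three examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Transport maps and risk

Throughout, $d\ge2$, the sets $X,Y\subset\mathbb R^d$ are bounded, open and convex, and $\mu$ is the uniform probability measure on $X$. Given a probability measure $\nu$ on $Y$, let $\mathcal T=\nabla\phi$ be the optimal map from $\mu$ to $\nu$ for the quadratic cost [B]. Its dual potential
$$\psi(y)=\max_{x\in\overline X}\,\bigl(x\cdot y-\phi(x)\bigr)$$
is convex and Lipschitz. The risk of a map $S$ is $R(S;\mu,\nu)=W_2(S_\#\mu,\nu)$. The empirical measures of $N$ independent samples are $\hat\mu_N$ and $\hat\nu_N$.

### 2.2. Elliptic and parabolic problems on convex domains

Let
$$\mathcal Lu=-a^{ij}(y)\partial_{ij}u+b(y)\cdot\nabla u+c(y)u .$$
The matrix $a$ is symmetric, uniformly elliptic and Lipschitz on $\overline Y$. The coefficients $b,c$ are bounded and measurable, and $c$ may have either sign. The forcing $g$ is bounded. On some collar $\{\delta<\delta_0\}$ it satisfies one of two conditions:

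- **(P)** $g$ is Lipschitz and bounded below by a positive constant;
- **(Z)** $g=0$.

**Assumption 2.1 (Elliptic problem).** The function $u\in C(\overline Y)\cap W^{2,d}_{\rm loc}(Y)$ is positive in $Y$, vanishes on $\partial Y$, and solves $\mathcal Lu=g$ with (P) or (Z).

**Assumption 2.2 (Parabolic problem).** The function $u\in C^{2,1}(Y\times(0,T])\cap C(\overline Y\times(0,T])$ is positive in $Y\times(0,T]$, vanishes on the lateral boundary, and solves $\partial_tu+\mathcal Lu=g$. Condition (P) or (Z) holds on $\{\delta<\delta_0\}\times(0,T]$, with Lipschitz continuity understood in $(y,t)$.

No condition is placed on the initial data. Principal eigenfunctions are included. So are positive solutions of $\mathcal Lu=F(y,u)$ with $F$ Lipschitz and $F(\cdot,0)$ as in (P) or (Z), since $(F(y,u)-F(y,0))/u$ can be absorbed into $c$.

### 2.3. Notation and quoted results

In Section 4 we translate and dilate so that $B_{r_0}(0)\subset Y$ and $\operatorname{diam}Y\le\frac12$. Then $\log(1/\delta)\ge1$. For $p\in\partial Y$ put
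$$Y_s(p)=Y\cap B_s(p),\qquad p_s=(1-s)p .$$
Thus $|p_s-p|\le s/2$ and $\delta(p_s)\ge r_0s$. Write $\mathcal L_0=-\operatorname{div}(a\nabla\,\cdot\,)$, and call solutions of $\mathcal L_0v=0$ *harmonic*. The letters $C$ and $\kappa$ denote large and small positive constants, independent of points and scales.

Besides standard estimates from [GT, LSU], we use the following results.

**(Q1)** [C2, U] If two bounded domains are smooth and uniformly convex, and carry densities that are smooth and positive on the closures, then the optimal map is a smooth diffeomorphism of the closures.

**(Q2)** [DM] The optimal maps from $\mu$ to two probability measures $\nu,\nu'$ on $\overline Y$ differ in $L^2(\mu)$ by at most $CW_1(\nu,\nu')^{1/6}$.

**(Q3)** [CFMS, DS] There are $K_0,C$ with the following property for $q\in\partial Y$ and small $s$. If $v_1,v_2>0$ are harmonic in $Y_{K_0s}(q)$ and vanish continuously on $\partial Y\cap B_{K_0s}(q)$, then $\sup v_1/v_2\le C\inf v_1/v_2$ on $Y_s(q)$.

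**(Q4)** If $v\in H^1_0(Y)$ and $\mathcal L_0v\in L^2(Y)$, then $v\in H^2(Y)$ [G, Theorem 3.2.1.2]. If $v\in H_0^1(Y_s(p))$ and $\mathcal L_0v=\operatorname{div}F+F_0$, then $|v|\le C(s\|F\|_\infty+s^2\|F_0\|_\infty)$ [GT, Theorem 8.16].

## 3. Main Results

### 3.1. Regularity of the transport map

**Theorem 3.1 (PDE-induced targets on arbitrary convex domains).** Let $X,Y\subset\mathbb R^d$ be bounded open convex sets. Let $\nu=\rho\,dy$, where $\rho$ is the normalization of $u$ under Assumption 2.1 or of $u(\cdot,T)$ under Assumption 2.2. Then there is $\gamma\ge1$ with $\inf_Y\rho/\delta^\gamma>0$, and for every such $\gamma$,
$$\mathcal T\in C^\beta(\overline X)\qquad\text{for all }0<\beta<\frac1{d+\gamma}.$$
In case (P) one may take $\gamma=2$, independently of the domains, the coefficients and the data.

The transport part of the theorem holds without reference to an equation.

**Theorem 3.2 (Regularity without doubling).** Let $\rho\in C^1(Y)$ be a bounded positive probability density satisfying (1.1) with some $k,A\ge0$. Then the optimal map from $\mu$ to $\rho\,dy$ belongs to $C^\beta(\overline X)$ for all $0<\beta<1/(d+k)$.

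For instance, Theorem 3.2 applies to $\rho\propto\omega(y)^{\gamma(y)}$ with $k=\sup\gamma$, whenever $\omega\in C^1(Y)$ is positive and concave and $\gamma\ge0$ is Lipschitz. It also covers the smooth domains of [LWXZ], where the coefficients and the nonnegative forcing are only Hölder continuous.

**Corollary 3.3 (Smooth domains and the torus).** In every case of [LWXZ, Theorem 3.1], $\mathcal T\in C^\beta(\overline X)$ for all $0<\beta<1/(d+1)$.

The corollary is of interest for zero boundary data. For densities positive on $\overline Y$, [CT] gives a better exponent.

### 3.2. Excess risk

Fix $\beta$ as in Theorem 3.1 or Corollary 3.3. By [SYZ], for all $W,L\in\mathbb N$ there is a ReLU network $S_{W,L}$, of width $O(W)$ and depth $O(L)$, with $\|S_{W,L}-\mathcal T\|_{L^\infty(X)}\le C(WL)^{-2\beta/d}$. The bound of [LWXZ, Theorem 3.2] therefore extends to the new targets with an explicit approximation rate.

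**Corollary 3.4.** Let $\mathcal H$ be a class of $L_{\mathcal H}$-Lipschitz maps containing $S_{W,L}$. Suppose that $\mathcal T_N\in\mathcal H$ minimizes $R(\cdot\,;\hat\mu_N,\hat\nu_N)$ over $\mathcal H$ up to an error $\varepsilon_{\rm opt}$. Then
$$
\mathbb E\,R(\mathcal T_N;\mu,\nu)\le L_{\mathcal H}\,\mathbb EW_2(\mu,\hat\mu_N)+3\,\mathbb EW_2(\nu,\hat\nu_N)+C(WL)^{-2\beta/d}+\mathbb E\,\varepsilon_{\rm opt}.
$$

## 4. Proof of Main Results

### 4.1. Regularity without doubling

We first prove an estimate for smooth problems. We then apply it to a different smooth approximation at each scale.

**Lemma 4.1 (Comparison principle).** Let $X',Y'$ be smooth and uniformly convex, and let $\rho'$ be a smooth positive probability density on $\overline{Y'}$. Let $\nabla\psi'$ be the optimal map from $\rho'$ to the uniform measure on $X'$. Fix $z\in Y'$ and $x_*\in X'$, and set
$$
Q(y)=\psi'(z)-\psi'(y)+\nabla\psi'(y)\cdot(y-z),\qquad Z_*(y)=\psi'(z)-\psi'(y)+x_*\cdot(y-z).
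$$
Let $t>0$, $K\ge0$, $\eta\in(0,1)$ and $\Theta\ge(d+1)t/\eta$. Suppose that
$$Z_*\le\Theta\quad\text{and}\quad(y-z)\cdot\nabla\log\rho'(y)\le K\qquad\text{on }\{y\in\overline{Y'}:Q\le t\}.$$
Then $Z_*\le\Theta(Q/t)^\sigma$ on this set, where $\sigma=(1-\eta)/(d+K+1)$.

*Proof.* Put $\Phi(Q)=\Theta(Q/t)^\sigma$. Suppose that $Z_*-\Phi(Q)$ has a positive maximum over $\{Q\le t\}$, attained at $y$. Since $Q$ vanishes only at $z$, where $Z_*=0$, we have $0<Q(y)<t$. Note that
$$\nabla Q=D^2\psi'\,(y-z),\qquad\nabla Z_*=x_*-\nabla\psi' .$$

Suppose that $y\in\partial Y'$. Let $\mathbf n$ be the outer normal of $X'$ at $\nabla\psi'(y)$, and let $\mathbf n'$ be that of $Y'$ at $y$. By (Q1), composing a defining function of $X'$ with $\nabla\psi'$ gives a defining function of $Y'$. Hence $D^2\psi'\,\mathbf n=\lambda\mathbf n'$ with $\lambda>0$, and in particular $\mathbf n\cdot\mathbf n'>0$. By convexity,
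$$\partial_{\mathbf n}Z_*=(x_*-\nabla\psi')\cdot\mathbf n<0,\qquad\partial_{\mathbf n}Q=\lambda\,\mathbf n'\cdot(y-z)>0 .$$
So $Z_*-\Phi(Q)$ increases in the inward direction $-\mathbf n$, which is impossible.

Thus $y$ is interior, and $\nabla Z_*=\Phi'\nabla Q$ there. Let $(m^{ij})=(D^2\psi')^{-1}$. Since $\det D^2\psi'$ is a constant multiple of $\rho'$,
$$
m^{ij}\partial_{ij}Z_*=-d,\qquad m^{ij}\partial_{ij}Q=d+(y-z)\cdot\nabla\log\rho',\qquad m^{ij}\partial_iQ\,\partial_jZ_*=Z_*-Q .
$$
At $y$ we have $Z_*>\Phi$, and therefore
$$
\begin{aligned}
0\ge m^{ij}\partial_{ij}\bigl(Z_*-\Phi(Q)\bigr)&\ge-d-(d+K)\Phi'-\frac{\Phi''}{\Phi'}(Z_*-Q)\\
&>-d-1+\bigl(1-\sigma(d+K+1)\bigr)\frac{\Phi}{Q}.
\end{aligned}
$$
The last expression is at least $-d-1+\eta\Theta/t\ge0$, a contradiction. ∎

**Lemma 4.2 (Approximation).** Let $\rho$ be as in Theorem 3.2. For each small $\varepsilon>0$ there is a smooth problem as in Lemma 4.1 such that $\overline X\subset X'$, $(1-\varepsilon)\overline Y\subset Y'\Subset Y$, $|\psi'-\psi|\le\varepsilon$ on $\overline{Y'}$, and
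$$(y-z)\cdot\nabla\log\rho'(y)\le k+C|y-z|\log(1/\varepsilon)\qquad(y,z\in\overline{Y'}).$$

*Proof.* Let $\varepsilon_1=\varepsilon^{3d+7}$. Let $\nu_1$ be the normalized restriction of $\nu$ to $Y^1=(1-\varepsilon_1)Y$, with potentials $\phi_1,\psi_1$ normalized by $\int(\phi-\phi_1)\,d\mu=0$. Since $\rho$ is bounded, $W_1(\nu,\nu_1)\le C\varepsilon_1$. The function $\phi-\phi_1$ is uniformly Lipschitz on the convex set $X$, so Poincaré's inequality and (Q2) give
$$\|\phi-\phi_1\|_\infty^{d+2}\le C\|\phi-\phi_1\|_{L^2}^2\le C\varepsilon_1^{1/3}.$$
Hence $|\psi-\psi_1|\le\varepsilon/2$ for small $\varepsilon$.

Now approximate $\overline X$ and $\overline{Y^1}$ from outside by smooth uniformly convex domains, and approximate $\log\rho$ in $C^1$ near $\overline{Y^1}$ by smooth functions. The resulting dual potentials are equi-Lipschitz. The gradient of any limit pushes $\nu_1$ to $\mu$, so by uniqueness they converge uniformly to $\psi_1$, up to additive constants. A sufficiently close approximation has all the stated properties. The last one follows from (1.1), because $\delta\ge r_0\varepsilon_1/2$ on $Y'$. ∎

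*Proof of Theorem 3.2.* Call a pair $y,z\in\overline Y$ *$t$-flat* if $\psi(y)+\psi(z)-2\psi(\frac{y+z}2)\le t$. Define
$$
Z(y,z)=\psi(z)-\psi(y)+\max_{x\in\overline X}x\cdot(y-z),\qquad
\zeta(t)=\max\Bigl\{t^{1/2},\ \sup_{t\text{-flat}}Z(y,z)\Bigr\}.
$$
The function $\zeta$ is nondecreasing and bounded on $(0,1)$. Since $X$ contains a ball, $Z(y,z)+Z(z,y)\ge\kappa|y-z|$. Therefore
$$|y-z|\le C\zeta(t)\qquad\text{for every $t$-flat pair.}\tag{4.1}$$

*Step 1: a recursion.* Fix $\eta\in(0,\frac14)$ and write $\tau=\log(1/t)$. We claim that for small $t$,
$$
\zeta(t^2)\le\zeta(t)\,e^{-(1-2\eta)\sigma(t)\tau},\qquad\sigma(t)=\frac{1-\eta}{d+k+1+C_0\zeta(t)\tau}.\tag{4.2}
$$

Apply Lemma 4.2 with $\varepsilon=t^3$. Given a $t^2$-flat pair $(y_0,z_0)$, put $y_1=(1-\varepsilon)y_0$ and $z=(1-\varepsilon)z_0$. These points lie in $Y'$ and form a $2t^2$-flat pair for $\psi'$. Choose $x_*\in\overline X$ maximizing $x\cdot(y_1-z)$, and define $Q,Z_*$ as in Lemma 4.1.

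If $Q(y)\le t/2$, convexity shows that $(y,z)$ is $t/2$-flat for $\psi'$, hence $t$-flat for $\psi$. By (4.1), Lemma 4.1 applies at height $t/2$ with
$$\Theta=\zeta(t)+2\varepsilon\ge t^{1/2},\qquad K=k+C_0\zeta(t)\tau .$$

We evaluate its conclusion at $y=y_1+\theta(z-y_1)$, where $\theta=t^\eta$. For $s\in[0,1]$, let $f(s)$ be $\psi'(z+s(y_1-z))$ minus its affine interpolant. Then $f$ is convex, $f(0)=f(1)=0$, and $f\ge-2t^2$. At $s=1-\theta$ we have $f'(s)\le-f(s)/\theta$, so
$$Q(y)=-f(s)+sf'(s)\le-f(s)/\theta\le2t^{2-\eta}.$$
Since $Z_*$ is concave and vanishes at $z$,
$$Z_*(y)\ge(1-\theta)Z_*(y_1)\ge(1-\theta)\bigl(Z(y_0,z_0)-C\varepsilon\bigr).$$
Lemma 4.1, together with $\zeta(t)t^{\sigma(t)}\ge t$, now gives
$$\zeta(t^2)\le(1+Ct^\eta)\,\zeta(t)\,(4t^{1-\eta})^{\sigma(t)}.$$
Because $\zeta$ is bounded, $\sigma(t)\tau\ge\kappa$. Thus $Ct^\eta+\sigma(t)\log4\le\eta\sigma(t)\tau$ for small $t$, which proves (4.2).

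*Step 2: decay.* We use (4.2) three times. First, $\sigma(t)\tau\ge\kappa$ implies $\zeta(t)\to0$ as $t\to0$.

It follows that $\sigma(t)\tau\to\infty$, so $\zeta(t^2)\le\zeta(t)/4$ for small $t$. Replacing $t$ by $t^2$ then reduces $\zeta(t)\log(1/t)$ by at least half. Hence $\zeta(t)\log(1/t)\to0$.

Finally, with $\sigma_0=(1-3\eta)/(d+k+1)$, (4.2) gives $\zeta(t^2)/t^{2\sigma_0}\le\zeta(t)/t^{\sigma_0}$ for all $t\le t_*$, for some $t_*>0$. Every smaller $t$ is reached from $[t_*^2,t_*]$ by repeated squaring, so $\zeta(t)\le Ct^{\sigma_0}$.

*Step 3: the map.* Let $\phi$ be differentiable at $x,x'\in X$, with gradients $y,z$. Then $x\in\partial\psi(y)$ and $x'\in\partial\psi(z)$, so $(y,z)$ is $\frac12(x-x')\cdot(y-z)$-flat. By (4.1), $|y-z|\le C(|x-x'||y-z|)^{\sigma_0}$. Hence $\mathcal T$ extends to a Hölder map on $\overline X$ with exponent $\sigma_0/(1-\sigma_0)$. This exponent tends to $1/(d+k)$ as $\eta\to0$. ∎

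### 4.2. Elliptic case

Let Assumption 2.1 hold, and put $M(p,s)=\sup_{Y_s(p)}u$. All scales are at most a small constant $\bar s$, chosen so that the sets considered lie in the collar.

**Lemma 4.3 (Basic estimates).**

1. $|\nabla u|\le Cu/\delta$ in $Y$, and the $C^{1/2}$ seminorm of $\nabla u$ on $B_{\delta(y)/2}(y)$ is at most $Cu(y)\delta(y)^{-3/2}$.
2. $u\ge\kappa\delta^\gamma$ for some $\gamma\ge1$. In case (P) this holds with $\gamma=2$.
3. For $p\in\partial Y$ we have $M(p,3s)\le CM(p,s)$, and $|\nabla u|\le CM(p,s)/s$ in $Y_s(p)$. Moreover $u\ge\kappa_\theta M(p,s)$ on $Y_s(p)\cap\{\delta\ge\theta s\}$ for each $\theta>0$.

*Proof.* Let $\mathcal L_1=\mathcal L-c$. In case (P), $\mathcal L_1u=g-cu\ge\kappa$ near $\partial Y$. Comparison on $B_{\delta(y)}(y)$ with a small multiple of $\delta(y)^2-|\cdot-y|^2$ gives $u\ge\kappa\delta^2$. In both cases, therefore, $|\mathcal L_1u|\le Cu/\delta^2$. The rescaled Harnack inequality and interior $W^{2,p}$ estimates give part 1.

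By concavity, $\delta((1-s)y)\ge(1-s)\delta(y)+r_0s$. Integrating $|\nabla\log u|\le C/\delta$ from $y$ to $0$ gives part 2. Integrating from $y$ to $(1-s)y$, and then to $p_s$, gives a constant $m$ with
$$|\log u(y)-\log u(p_s)|\le m\log\bigl(8s/\delta(y)\bigr)\qquad(y\in Y_{4s}(p)).\tag{4.3}$$

Let $\mathbf n$ be the inner unit normal of a supporting hyperplane at $q\in\partial Y$. For large fixed $l$, the function $v=1-(s/|y-q+s\mathbf n|)^l$ satisfies $v\ge0$ and $\mathcal L_1v\ge\kappa/s^2$ in $Y_s(q)$, and $v\ge\frac12$ on $Y\cap\partial B_s(q)$. Also $\mathcal L_1u\le CM(q,s)/s^2$ in $Y_s(q)$. By comparison,
$$u(y)\le CM(q,s)\,|y-q|/s\qquad(y\in Y_s(q)).\tag{4.4}$$

Now let $y$ maximize $u(y)r(y)^m$ over $Y_{4s}(p)$, where $r(y)=4s-|y-p|$. Then $u\le2^mu(y)$ on $Y\cap B_{r(y)/2}(y)$. If $\delta(y)<r(y)/4$, apply (4.4) with radius $r(y)/4$ at a boundary point nearest to $y$. This gives $u(y)\le Cu(y)\delta(y)/r(y)$. So $\delta(y)\ge\kappa r(y)$ in all cases, and by (4.3) the maximum is at most $Cs^mu(p_s)$. Hence $M(p,3s)\le Cu(p_s)$. Part 3 follows from this bound, (4.3), (4.4) and part 1. ∎

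We use the boundary Harnack principle in a one-sided form.

**Lemma 4.4.** Suppose that $B_{2\theta s}(y_1)\subset Y_s(p)$, and let $v,v'\in H^1(Y_s(p))$ be nonnegative. Assume that $\mathcal L_0v\ge0$, and that $v\ge1$ on $B=B_{\theta s}(y_1)$. Assume that $v'\le1$ is harmonic and vanishes on $\partial Y\cap B_s(p)$. Then $v'\le C_\theta v$ in $Y_{s/2}(p)$.

*Proof.* Let $h$ equal $1$ on $\overline B$, vanish on $\partial Y_s(p)$, and be harmonic in between. Then $v\ge h$. The boundary Hölder estimate at $\partial B$ and Harnack chains give $h\ge\kappa(\theta,\theta')$ on $Y_{3s/4}(p)\cap\{\delta\ge\theta's\}$, for each $\theta'>0$. So $v'/h$ is bounded there. For points of $Y_{s/2}(p)$ closer to $\partial Y$, apply (Q3) to $v'$ and $h$ at a nearest boundary point, with radius $\theta s/(8K_0)$. ∎

Fix any $\gamma\ge1$ with $u\ge\kappa\delta^\gamma$. Put $\alpha=1$ if $\gamma\ge2$, and $\alpha=2-\gamma$ otherwise. Define
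$$H_{k,z}(y)=ku(y)-(y-z)\cdot\nabla u(y),\qquad\mathcal N_p(s)=s\frac{d}{ds}\log u(p_s).$$
Then $|\mathcal N_p|\le C$ and $H_{k,p}(p_s)=(k-\mathcal N_p(s))u(p_s)$. The next lemma carries approximate positivity of $H_{k,z}$ to a smaller scale. It also lowers $k$ at scales where $u$ decays slowly.

**Lemma 4.5 (One step).** There is $C_1\ge1$ with the following property. Let $p\in\partial Y$, $z\in\overline Y$, $s\le\bar s$, $k\ge\gamma$ and $\varepsilon>0$, and put $e=|z-p|+(k+\varepsilon)s^\alpha$. Suppose that $H_{k,z}\ge-\varepsilon M(p,s)$ in $Y_s(p)$.

(a) Then $H_{k+C_1\varepsilon,z}\ge-C_1e\,M(p,s/4)$ in $Y_{s/4}(p)$.

(b) For each $\eta\in(0,1)$ there is $\kappa_\eta\in(0,\eta]$ such that (a) holds with $k+C_1\varepsilon-\kappa_\eta$ in place of $k+C_1\varepsilon$, provided that $z=p$, $k\ge\gamma+2\eta$, $e\le\kappa_\eta$, and $\mathcal N_p(s')\le\gamma+\eta$ for some $s'\in[s/8,s/2]$.

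*Proof.* Write the equation as $\mathcal L_0u=g+f$, where $|f|\le C(|\nabla u|+u)$. By Lemma 4.3, $u$ is Lipschitz, so $u\in H^2(Y)$ by (Q4). The function $w=(z-y)\cdot\nabla u$ is then the $H^1(Y)$ limit of
$$\lambda^{-1}\bigl(u(y+\lambda(z-y))-u(y)\bigr)\qquad\text{as }\lambda\downarrow0 .$$
These quotients are defined because $Y$ is convex, and they are nonnegative on $\partial Y$. Hence $H_{k,z}=ku+w$ has nonnegative trace on $\partial Y$. Differentiating the equation gives, in distributions,
$$
\mathcal L_0w=-2g+(z-y)\cdot\nabla g+(d-2)f+\operatorname{div}\Bigl((z-y)f+\bigl[(z-y)\cdot\nabla a\bigr]\nabla u\Bigr).\tag{4.5}
$$

Let $\Omega=Y_s(p)$ and $M=M(p,s)$. Let $u^0,w^0$ be harmonic in $\Omega$ with the traces of $u,w$. If $\gamma\ge2$, let $G\in H_0^1(\Omega)$ solve $\mathcal L_0G=g$, so that $G\ge0$. If $\gamma<2$, put $G=0$ and note that $s^2\|g\|_\infty\le Cs^\alpha M$.

In $\Omega$ we have $|f|+|\nabla u|\le CM/s$, $s^2|\nabla g|\le CM$ and $|z-y|\le|z-p|+s$. So (Q4) and (4.5) give
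$$
|u-\bar u|\le Cs^\alpha M,\qquad|w-(w^0-2G)|\le C(|z-p|+s^\alpha)M,\qquad\text{where }\bar u=u^0+G.\tag{4.6}
$$

Let $v'$ be harmonic in $\Omega$ with trace $\max(-H_{k,z},0)$. Then $0\le v'\le\varepsilon M$, $v'$ vanishes on $\partial Y\cap B_s(p)$, and $ku^0+w^0\ge-v'$. The function $\bar u$ is a nonnegative supersolution. If $\bar s$ is small, (4.6) shows that $\bar u\ge\kappa M$ on $B_{r_0s/4}(p_s)$. Lemma 4.4 therefore gives $v'\le C'\varepsilon\bar u$ in $Y_{s/2}(p)$.

Put $k'=k+C'\varepsilon$ and $\bar H=k'\bar u+w^0-2G$. In $Y_{s/2}(p)$,
$$
\bar H=(ku^0+w^0+C'\varepsilon\bar u)+(k-2)G\ge(k-\gamma)G\ge0,\qquad\mathcal L_0\bar H\ge0 .\tag{4.7}
$$
By (4.6), $|H_{k',z}-\bar H|\le CeM$. Since $M\le CM(p,s/4)$ and $H_{k,z}$ increases with $k$, this proves (a).

In case (b), $H_{\gamma+2\eta,p}(p_{s'})\ge\kappa\eta M$. By Lemma 4.3, half of this lower bound persists on a ball $B_{\theta s}(p_{s'})$, where $\theta=\theta(\eta)$. Since $k'\ge\gamma+2\eta$, we get $\bar H\ge\kappa\eta M/4$ on this ball when $e$ is small. Lemma 4.4 at scale $s/2$, with $v'=u^0/M$, gives $\bar H\ge\kappa(\eta)u^0$ in $Y_{s/4}(p)$. By (4.7), also $\bar H\ge\eta G$. Averaging the two bounds yields $\bar H\ge\kappa_\eta\bar u$. Now (4.6) gives $H_{k'-\kappa_\eta,p}\ge-CeM$ in $Y_{s/4}(p)$, with $C$ independent of $\eta$. ∎

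**Proposition 4.6.** For every $k>\gamma$, the function $u$ satisfies (1.1) with some $A$.

*Proof.* Fix $\eta\in(0,1)$. Suppose that the hypothesis of Lemma 4.5 holds for $(s_0,k_0,\varepsilon_0)$. Iteration gives $H_{k_j,z}\ge-\varepsilon_jM(p,s_j)$ in $Y_{s_j}(p)$, where $s_j=4^{-j}s_0$ and
$$\gamma\le k_{j+1}\le m_j:=k_j+C_1\varepsilon_j,\qquad\varepsilon_{j+1}=C_1\bigl(|z-p|+(k_j+\varepsilon_j)s_j^\alpha\bigr).$$
Thus $m_{j+1}\le(1+C_1^2s_j^\alpha)m_j+C_1^2|z-p|$, and hence
$$m_j\le(1+Cs_i^\alpha)\bigl(m_i+C(j-i)|z-p|\bigr)\qquad(j\ge i).\tag{4.8}$$
Since $\nabla u$ is bounded, we may always start from $(\bar s,\gamma,C)$.

*Step 1: the case $z=p$.* Start from $(\bar s,\gamma,C)$ and use (b) whenever it applies. By (4.8), $m_j\le C$ and $\varepsilon_j\le Cs_j^\alpha$. Each use of (b) subtracts $\kappa_\eta$ from $m_{j+1}$, while the other increments have bounded sum. So (b) is used a bounded number of times, uniformly in $p$.

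Call $j$ *good* if $\mathcal N_p\le\gamma+\eta$ somewhere in $[s_j/8,s_j/2]$. These intervals tile $(0,\bar s/2]$. The lower bound $u\ge\kappa\delta^\gamma$ gives
$$\int_s^{\bar s/2}\mathcal N_p(s')\,\frac{ds'}{s'}\le\gamma\log\frac1s+C.$$
Since $|\mathcal N_p|\le C$, at least $\kappa\eta J-C$ of the indices $j\le J$ are good.

At a large good index, (b) applies unless $k_j<\gamma+2\eta$. So for each large $i$ there is $J$, independent of $p$, such that $k_j<\gamma+2\eta$ for some $j\in[i,J]$. If $i$ is large enough, (4.8) then gives $k_j\le\gamma+3\eta$ for all $j\ge J$. By part 3 of Lemma 4.3,
$$H_{\gamma+3\eta,p}\ge-Cs^\alpha M(p,s)\quad\text{in }Y_s(p),\qquad p\in\partial Y,\quad s\le s_*:=4^{-J}\bar s.\tag{4.9}$$

*Step 2: arbitrary $z\in\partial Y$.* Let $y\in Y$, put $r=|y-z|$, and let $p$ be a boundary point nearest to $y$. Then $\delta(y)\le r$ and $|z-p|\le2r$. Starting from a scale $s_0>\delta(y)$, iterate (a) up to the last $j$ with $s_j>\delta(y)$. Then $y\in Y_{s_j}(p)$ and $M(p,s_j)\le Cu(y)$, so
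$$(y-z)\cdot\nabla\log u(y)\le k_j+C\varepsilon_j,\qquad j\le C\log(1/\delta(y)).$$

If $4r\le s_*$, use (4.9) at $z$ and the inclusions $Y_{2r}(p)\subset Y_{4r}(z)\subset Y_{6r}(p)$. They allow us to start from $(2r,\gamma+3\eta,Cr^\alpha)$. By (4.8),
$$k_j+C\varepsilon_j\le\gamma+3\eta+Cr^\alpha+Crj\le\gamma+4\eta+C_\eta r\log(1/\delta(y)).$$
If $4r>s_*$, start from $(\bar s,\gamma,C)$, or use part 1 of Lemma 4.3 when $\delta(y)\ge\bar s$. This gives the bound $C\log(1/\delta(y))\le C_\eta r\log(1/\delta(y))$. Thus (1.1) holds for $z\in\partial Y$, with $k=\gamma+4\eta$.

*Step 3: interior $z\ne y$.* Extend the segment from $y$ through $z$ until it meets $\partial Y$ at $z'$. Multiplying the inequality for $z'$ by $|y-z|/|y-z'|\le1$ gives the inequality for $z$. ∎

### 4.3. Parabolic case

**Proposition 4.7.** Under Assumption 2.2, $|\partial_tu(\cdot,T)|\le Cu(\cdot,T)$ in $Y$.

*Proof.* Replacing $u$ by $e^{-Ct}u$, we may assume $c\ge0$. It suffices to work in a thin collar. There $\mathcal Pu=g\ge0$, where $\mathcal P=\partial_t+\mathcal L$.

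*Step 1: a lower bound.* We use a slanted barrier of Krylov–Safonov type. Fix a small $s_*>0$. For $p\in\partial Y$ and $t_*\in[T/4,T]$, set
$$s(t)=\bigl(s_*^2-(t-t_*)\bigr)^{1/2},\qquad\xi=\frac{2(y-p_{s(t)})}{r_0s(t)},\qquad q=1-|\xi|^2 .$$
On $\{q>0\}$, for large $K$,
$$\mathcal P(s^Kq^2)\le s^{K-2}\bigl(-\tfrac K2q^2+Cq-\kappa|\xi|^2\bigr)\le0 .$$
At $t=t_*$ we have $u\ge\kappa$ on $\{q>0\}$. Comparison gives $u(p_{s(t)},t)\ge\kappa s(t)^K$. Varying $p$ and $t_*$, we obtain
$$u\ge\kappa\delta^K\qquad\text{for }T/2\le t\le T.\tag{4.10}$$

*Step 2: difference quotients.* Let $v_h=(u(\cdot,t)-u(\cdot,t-h))/h$ for small $h>0$. It vanishes on $\partial Y$, and (P) or (Z) gives $|\mathcal Pv_h|\le C_2g$ in the collar. The energy estimates give $\partial_tu\in L^2(Y\times(T/8,T))$. Local boundedness up to the lateral boundary then gives $|v_h|\le C$ for $t\ge T/4$, uniformly in $h$. Both estimates are in [LSU, Chapter III].

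The function $\delta$ is the minimum of the affine functions $\ell$ measuring distance to supporting hyperplanes, and $\mathcal L\sqrt\ell\ge\kappa\ell^{-3/2}$ where $\ell$ is small. At a contact point in a comparison argument we may replace $\delta$ by a minimizing $\ell$. Differential inequalities for $\delta$ are understood in this sense. Comparing $\pm(t-T/4)v_h$ with $C\sqrt\delta$ gives $|v_h(\cdot,T/2)|\le C\sqrt\delta$.

*Step 3: a moving exponent.* For $T/2\le t<T$ put
$$\theta=2(T-t)/T,\qquad V=E(t)\,u^{1-\theta}\delta^{\theta/2}.$$
Concavity of the weighted geometric mean and (4.10) give
$$
\frac{\mathcal PV}{V}\ge\frac{E'}E+\frac{\kappa\theta}{\delta^2}-\frac2T\log\frac{\sqrt\delta}{u}
\ge\frac{E'}E+\frac{\kappa\theta}{\delta^2}-C\log\frac1\delta
\ge\frac{E'}E-C_3\Bigl(1+\log\frac1\theta\Bigr).
$$
Choose $E'/E=1+C_3(1+\log(1/\theta))$. This is integrable, so $E$ stays bounded up to time $T$, and $\mathcal PV>0$.

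The functions $\pm v_h-C_2u$ are subsolutions. If $E(T/2)$ is large, they lie below $V$ at $t=T/2$ and on both boundaries of the collar. Hence $|v_h|\le C_2u+V$. Let $t\to T$ and then $h\to0$. ∎

*Proof of Theorem 3.1.* By Proposition 4.7, the terminal profile of a parabolic solution satisfies Assumption 2.1, with $c$ replaced by the bounded function $c+\partial_tu/u$. So it suffices to treat the elliptic case. Lemma 4.3 gives the assertions about $\gamma$. Proposition 4.6 and Theorem 3.2 give every exponent below $1/(d+k)$, for every $k>\gamma$. ∎

### 4.4. Proofs of the corollaries

*Proof of Corollary 3.3.* For positive boundary data, and on the periodic cell in the torus case, $\rho$ is $C^1$ and positive on the closure. Then (1.1) holds with $k=0$.

In the remaining cases of [LWXZ], $\partial Y$ and $\rho$ are $C^2$, $\rho>0$ in $Y$, and $\rho$ vanishes on $\partial Y$ with nonzero normal derivative. Near $\partial Y$, Taylor's formula along normals shows that $\rho/\delta$ is bounded below by a positive constant and has bounded gradient. Concavity of $\delta$ gives $(y-z)\cdot\nabla\delta(y)\le\delta(y)$. Hence $(y-z)\cdot\nabla\log\rho\le1+C|y-z|$ in $Y$, and Theorem 3.2 applies with $k=1$. ∎

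*Proof of Corollary 3.4.* We follow the decomposition in [LWXZ]. The triangle inequality and near-minimality give
$$
R(\mathcal T_N;\mu,\nu)\le L_{\mathcal H}W_2(\mu,\hat\mu_N)+W_2(\nu,\hat\nu_N)+\varepsilon_{\rm opt}+R(S_{W,L};\hat\mu_N,\hat\nu_N).
$$
The last term is at most $\|S_{W,L}-\mathcal T\|_\infty+W_2(\mathcal T_\#\hat\mu_N,\nu)+W_2(\nu,\hat\nu_N)$. Since $\mathcal T_\#\hat\mu_N$ has the law of $\hat\nu_N$, taking expectations finishes the proof. ∎

## 5. Examples

### 5.1. Doubling and the size of the exponent

**Example 5.1 (Doubling fails on a cube).** Let $Y=(0,1)^3$ and $\mathcal L=-\Delta-2\lambda(y_3)\partial_{12}$. Here $\lambda$ is smooth, $|\lambda|\le\frac12$, $\lambda=-\frac12$ for $y_3\le0.8$, and $\lambda=\frac12$ for $y_3\ge0.85$. Let $\mathcal Lu=1$ with zero boundary data. Theorem 3.1 gives $\mathcal T\in C^\beta(\overline X)$ for all $\beta<1/5$.

On $\{y_3<0.8\}$ we have $\mathcal L\bigl(3y_1y_2+(y_3-t)^2\bigr)=1$. Comparison with a large multiple of this function, for each $t\le3/4$, gives $u\le Cy_1y_2$ on $\{y_3\le3/4\}$.

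Where $\lambda=\frac12$, the linear map that turns $\mathcal L$ into $-\Delta$ turns the quadrant $\{y_1,y_2>0\}$ into a sector of angle $2\pi/3$. So there is a positive solution $v'(y_1,y_2)$ of $\mathcal Lv'=0$, homogeneous of degree $3/2$, that vanishes on both faces. By Lemma 4.4, $u\ge\kappa v'$ near $(0,0,0.9)$.

Let $\mathcal E\subset Y$ be the open ellipsoid with center $(2r,2r,\frac12)$ and semi-axes $r,r,\frac12$. Then $\nu(\mathcal E)\ge\kappa r^{7/2}$, while $\nu(\frac12\mathcal E)\le Cr^4$. Letting $r\to0$ shows that $\nu$ is not doubling.

**Example 5.2 (The dependence on $\gamma$ is necessary).** Let $u$ be the principal Dirichlet eigenfunction of the Laplacian on a planar circular sector of angle $\pi/\gamma$, with $\gamma\ge2$ and vertex $0$. Separation of variables gives $u\ge\kappa\delta^\gamma$ and $\nu(B_r(0))\le Cr^{2+\gamma}$. If $\mathcal T\in C^\beta(\overline X)$, then $\mathcal T(x_0)=0$ for some $x_0\in\overline X$, and
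$$\kappa s^2\le\mu(B_s(x_0))\le\nu(B_{Cs^\beta}(0))\le Cs^{\beta(2+\gamma)}.$$
Thus $\beta\le2/(2+\gamma)$. Here the threshold in Theorem 3.1 is optimal up to a factor of two, and no universal exponent exists in case (Z).

### 5.2. The condition on the forcing

**Example 5.3 (A discontinuous map).** There are bounded convex domains $X,Y\subset\mathbb R^3$, a constant-coefficient operator $\mathcal L$, and a Lipschitz function $g$, positive in the open set $Y$, with the following property. For the solution of $\mathcal Lu=g$ with zero boundary data, $\mathcal T$ has no continuous extension to $\overline X$.

So (P) and (Z) cannot be replaced by $g\ge0$, and the smoothness of $\partial Y$ cannot simply be deleted from [LWXZ, Theorem 3.1].

*Step 1: a planar potential.* We work on the rectangle $\mathcal R=(-2,2)\times(0,3)$, with coordinates $(s,r)$. Call a positive function $F$ *tame* if $|D^jF|\le C_jr^{-j}F$ for all $j$. Products and quotients of tame functions are tame.

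Let $E(q,r)$ be the gauge of the convex set $\{q+r^4\le1\}$, so that $E^3(E-q)=r^4$. Put
$$P=4E-3q=E+3r^4/E^3,\qquad\omega=E/P .$$
For $r>0$, both $\omega$ and $r/P$ lie in $(0,1]$, and
$$r\partial_q\log E=r/P,\qquad r\partial_r\log E=\tfrac43(1-\omega).$$
It follows that the operators $r\partial_q$ and $r\partial_r$ send $\log E$, $\log P$, $\omega$ and $r/P$ to polynomials in $\omega$ and $r/P$. Hence $E$ and $P$ are tame after the substitution $q=s^2-1$.

The function $\Psi_0(s,r)=E(s^2-1,r)^4$ is convex. It vanishes, together with its gradient, on $\Sigma=[-1,1]\times\{0\}$. Differentiation gives
$$
\partial_r\Psi_0=\frac{16Er^3}{P},\qquad
\det D^2\Psi_0=\frac{128E^5r^2}{P^3}\Bigl[18s^2+P\bigl(3+\tfrac43(1-\omega)(1-4\omega)\bigr)\Bigr].
$$
The coefficient of $P$ in the bracket is at least $9/4$, and $P\ge3(1-s^2)$. So the bracket is bounded below and is tame. Thus $r^{-1}\partial_r\Psi_0\det D^2\Psi_0$ is tame and at most $Cr^4$.

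Next let
$$\Psi_1=C_*\bigl(f_1(s)+f_2(r)-3\bigr),\qquad f_1=2s^2-\frac{s^4}{12},\qquad f_2=\frac{r^4}4-\frac{r^5}{20}.$$
Set $\Psi=\frac12\bigl(\Psi_0+\Psi_1+\chi(\Psi_0-\Psi_1)\bigr)$, where $\chi$ is smooth and convex and $\chi(x)=|x|$ for $|x|\ge1$. For large $C_*$, we have $\Psi=\Psi_0$ near $\Sigma$, and $\Psi=\Psi_1$ near the three outer sides $s=\pm2$ and $r=3$. In $\mathcal R$ we have $D^2\Psi>0$ and $\partial_r\Psi>0$. The map $\nabla\Psi$ sends $\mathcal R$ into the rectangle $\mathcal R'=\nabla\Psi_1(\mathcal R)$, and it sends boundary to boundary. It is therefore a diffeomorphism onto $\mathcal R'$.

Put $J=r^{-1}\partial_r\Psi\det D^2\Psi$. Near a point $(s,0)$ with $1<|s|<2$, each of $\Psi_0,\Psi_1$ is a smooth, strongly convex function of $s$ plus $r^4$ times a smooth positive function. The same then holds for $\Psi$, so $J/r^4$ is smooth and positive there. Hence $J\le Cr^4$, and $J$ is tame away from the outer sides. Near those sides,
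$$J=C_*^3(4-s^2)f(r),\qquad f(r)=(3-r)\,rf_2'(r).$$

*Step 2: the domains.* On the wedge $|y_3|<y_2$, put
$$\theta=y_3/y_2,\qquad n(\theta)=1+\varepsilon\Bigl(\frac{\theta^2}2-\frac{\theta^4}{12}\Bigr),\qquad r=y_2\,n(\theta),$$
with $\varepsilon>0$ small. The function $r$ is convex and homogeneous of degree one. Define
$$Y=\{|y_1|<2,\ |y_3|<y_2,\ r<3\},\qquad\psi(y)=\Psi(y_1,r).$$
Then $Y$ and $\psi$ are convex, and
$$\det D^2\psi=Jn^3n''=\varepsilon u,\qquad u:=J(y_1,r)\,n(\theta)^3(1-\theta^2).$$

The vector $\nabla r=(n-\theta n',n')$ traces an arc whose first coordinate is a positive concave function of the second. So $X=\nabla\psi(Y)$ is the product of an interval with the convex region between the origin and a dilate of this arc. The optimal map from the uniform measure on $X$ to the normalization of $u$ is $\mathcal T=(\nabla\psi)^{-1}$. Since $\nabla\psi(y)\to0$ as $y\to(s,0,0)$ for every $|s|\le1$, the map $\mathcal T$ has no limit at $0\in\partial X$.

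*Step 3: the equation.* The function $u$ is positive in $Y$, vanishes on $\partial Y$, and has bounded third derivatives. Let $\mathcal L=-\partial_1^2-\partial_2^2-\Lambda\partial_3^2$. Then $g=\mathcal Lu$ is Lipschitz, and it remains to make it positive.

We have $\partial_3r=O(\varepsilon)$ and $\partial_3^2r=O(\varepsilon/r)$. So wherever $J$ is tame,
$$\mathcal Lu\ge(2\Lambda-C-C\Lambda\varepsilon)\,J/r^2,\tag{5.1}$$
with $C$ independent of $\Lambda$ and $\varepsilon$.

Near the outer sides, $u=C_*^3(4-y_1^2)u_2$ with $u_2=f(r)n^3(1-\theta^2)$, and it suffices to have $\mathcal Lu_2>0$. Since $(rf_2')'>0$ at $r=3$, there is $r_1<3$ with $f',f''<0$ on $[r_1,3]$. On $(0,r_1]$ the function $f$ is tame, so (5.1) holds with $u_2,f$ in place of $u,J$. For $r_1\le r\le3$, $|\theta|\le1$ and $\varepsilon=0$,
$$\mathcal Lu_2=(2\Lambda+6\theta^2)\frac f{r^2}-(1-\theta^2)f''-\frac{4\theta^2}rf'>0 .$$
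By compactness, this inequality persists for small $\varepsilon$. Choosing first $\Lambda$ large and then $\varepsilon$ small gives $g>0$ in $Y$. ∎

## 6. Conclusion

Hölder continuity of the optimal map to a PDE-induced measure requires neither a smooth domain nor a doubling target. Theorem 3.1 establishes it on every bounded convex domain, with an exponent determined by the dimension and the vanishing order of the solution. For positive forcing the exponent depends on the dimension alone. The examples show that doubling can fail, that the dependence on the vanishing order is necessary, and that the forcing must be restricted once edges are allowed.

Two questions remain open here. We do not determine the optimal exponent, and we do not know whether Hölder continuous leading coefficients suffice on nonsmooth domains.
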